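# How Close Can a Sampled Subspace Come to the Next Random Vector?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a random vector in the unit ball of $\ell_2$. We prove a lower bound on the excess mean square distance from a new copy of $X$ to a $d$-dimensional subspace chosen, by any rule, from $N$ earlier copies. We then show that the principal subspace of the random ellipsoid attains this bound, up to absolute constant factors in the error and in the sample size. The worst case is taken over the vectors whose first $d$ covariance eigenvalues are at least $\lambda_1,\dots,\lambda_d$ and whose other eigenvalues are at most $\lambda_{d+1},\lambda_{d+2},\dots$. Here $\lambda$ is any non-increasing, non-negative sequence with $\sum\lambda_i\le1$, $\lambda_1\le1/2$ and $N\lambda_d\ge1$. For polynomial decay the optimal rate is $\frac dN\log(1+\min\{d,N\lambda_d\})$. This answers a question of Mendelson and Pajor for bounded kernels, in mean square.

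## 1 Introduction

The aim of this note is to determine how well a sample of random vectors can predict the position of the next one. Let $X$ be a random vector in $\ell_2$ with independent copies $X_1,X_2,\dots$, and put
$$\Lambda=\mathbb E(X\otimes X),\qquad \hat\Lambda=\frac1N\sum_{i=1}^NX_i\otimes X_i .$$
Denote the eigenvalues of $\Lambda$ by $\lambda_1(X)\ge\lambda_2(X)\ge\dots$. Let $W_d$ and $E_d$ be spanned by $d$ leading orthonormal eigenvectors of $\Lambda$ and of $\hat\Lambda$ respectively, with ties broken arbitrarily. Thus $E_d$ is a best $d$-dimensional approximation of the random ellipsoid $\hat\Lambda^{1/2}B_2$. When $X$ is the feature vector of a positive definite kernel $K$, the subspace $E_d$ is the output of kernel PCA, and $\|X\|\le1$ means that $K(t,t)\le1$.

Mendelson and Pajor [4, Question 2] asked for estimates on $\operatorname{dist}(E_d,X_{N+1})$. They suggested comparing it with $\operatorname{dist}(W_d,X_{N+1})$ through the approximation of ellipsoids, and left the problem open. We study the following quantitative version. For a subspace $E$, set
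$$\operatorname{Exc}(E)=\mathbb E_X\operatorname{dist}(E,X)^2-\mathbb E_X\operatorname{dist}(W_d,X)^2 .$$

**Question 1.** *If $\|X\|\le1$, how large can $\mathbb E\operatorname{Exc}(E_d)$ be in terms of the spectrum of $\Lambda$? Can another choice of subspace do better?*

The inequality $\operatorname{Exc}(E_d)\le2d\|\hat\Lambda-\Lambda\|$ converts the operator norm estimates of [4] into upper bounds. For bounded kernels, a bound of order $\sqrt{d/N}$ was proved in [8]. Faster rates, involving the inverse of the gap $\lambda_d-\lambda_{d+1}$, were obtained in [1], and the total reconstruction error under polynomial decay was studied in [7]. The large-sample behavior for a fixed distribution with a gap is described in [2].

The closest results to ours are the upper bounds of Reiss and Wahl [6] and the lower bounds of Wahl [11], both of which use the whole spectrum. They concern subgaussian and Gaussian vectors, respectively. As is pointed out in [4], a subgaussian assumption on linear forms is hard to verify and often false. To our knowledge, matching bounds for a general spectrum were not known under an assumption on the norm alone.

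**Definition 1.** *Let $\lambda=(\lambda_i)_{i\ge1}$ be non-negative and non-increasing. The class $\mathcal X(\lambda,d)$ consists of the random vectors with $\|X\|\le1$ such that*
$$\lambda_j(X)\ge\lambda_j\quad(j\le d),\qquad \lambda_k(X)\le\lambda_k\quad(k>d).$$
*Put $\mathcal M_N=\inf_E\sup_{X\in\mathcal X(\lambda,d)}\mathbb E\operatorname{Exc}(E)$. The infimum is over all measurable, possibly randomized, rules that assign a $d$-dimensional subspace $E$ to $X_1,\dots,X_N$.*

In words, the spectrum of $X$ is at least as well separated at $d$ as $\lambda$ is. No gap is required, and the rule may depend on $\lambda$.

For $t>0$, consider the indices on either side of $d$ whose eigenvalues lie within $t$ of $\lambda_d$:
$$I_t=\{j\le d:\lambda_j\le\lambda_d+t\},\qquad J_t=\{k>d:\lambda_k\ge\lambda_d-t\}.$$
Note that $J_t$ is infinite when $t\ge\lambda_d$. Write $\lambda(I)=\sum_{i\in I}\lambda_i$. For real $N>0$, let $w_N=\sqrt{\lambda_d/N}$ and
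$$R(N)=\frac1N\int_{w_N}^\infty\min\{\lambda(I_t),\lambda(J_t)\}\frac{dt}{t^2},$$
$$S(N)=\sup_{t\ge w_N}\ t\cdot\min\Big\{|I_t|,\ |J_t|,\ |I_t|e^{-Nt^2/(\lambda_d+t)}+\sum_{k\in J_t}\Big(1+\frac t{\lambda_k}\Big)^{-Nt}\Big\}.$$
Summands with $\lambda_k=0$ are read as zero. Set $\Phi=R+S$.

**Theorem 1.** *Suppose that $\sum_i\lambda_i\le1$, $\lambda_1\le1/2$ and $N\lambda_d\ge1$. Then, with absolute constants $c,C>0$,*
$$c\,\Phi(300N)\le\mathcal M_N\le\sup_{X\in\mathcal X(\lambda,d)}\mathbb E\operatorname{Exc}(E_d)\le C\,\Phi(N/C).$$

The two terms come from two different obstructions. The term $R$ is the cost of small rotations of $W_d$ that the sample cannot detect. The term $S$ is the cost of mistaking an eigenvector for one of many competitors on the other side of $d$.

**Corollary 1.** *Under the assumptions of Theorem 1, both $\mathcal M_N$ and the worst-case excess of $E_d$ have the following orders.*

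1. *If $\lambda_j=bj^{-s}$ with $s>1$, the order is $\frac dN\log(1+\min\{d,N\lambda_d\})$.*
2. *If $\lambda_j=be^{-sj}$ with $s>0$, the order is $\frac1N$.*
3. *If $\lambda_1=\dots=\lambda_n=1/n$, $d\le n/2$ and $N\ge n\log(en/d)$, the order is $d\sqrt{\frac{\log(en/d)}{nN}}$.*

*The constants depend only on $s$ in the first two cases, and are absolute in the third.*

For $d=1$, the third rate is the one that [4, Theorem 5] gives for covariances of norm $O(1/n)$ on $\mathbb R^n$. The logarithm in that theorem is therefore needed in this problem, whatever subspace is chosen. In the first case, the large-sample formula for a Gaussian vector, $N^{-1}\sum_{j\le d<k}\lambda_j\lambda_k/(\lambda_j-\lambda_k)$, has order $bd^{2-s}/N$. For large samples, general bounded kernels are thus harder by a power of $d$ and by a further logarithm.

### 1.1 Some Preliminaries

The assumptions of Theorem 1 are in force throughout. Indices $j\le d$ form the *head* and indices $k>d$ form the *tail*. The symbol $\lesssim$ hides an absolute constant unless stated otherwise.

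In the proofs of the theorems we multiply all eigenvalues, and the parameter $t$, by $N$. Thus $a_i=N\lambda_i$, $m=a_d\ge1$, and
$$I_t=\{j\le d:a_j\le m+t\},\quad J_t=\{k>d:a_k\ge m-t\},\quad\kappa(t)=\min\{|I_t|,|J_t|\}.$$
Put
$$\mathcal R=\int_{\sqrt m}^\infty\min\{a(I_t),a(J_t)\}\frac{dt}{t^2},\qquad V_c(t)=|I_t|e^{-ct^2/(m+t)}+\sum_{k\in J_t}(1+t/a_k)^{-ct}.$$
Then
$$NR(N)=\mathcal R,\qquad NS(cN)=\sup_{t\ge\sqrt{m/c}}t\min\{\kappa(t),V_c(t)\}.$$
Substituting $t=w_Nu$ in the definition of $R$ shows that $R(N)$ is non-increasing in $N$.

Let $Q$ be an orthogonal projection of rank $d$. In a fixed orthonormal basis, set $y_j=1-Q_{jj}$ in the head and $y_k=Q_{kk}$ in the tail. Since $Q^2=Q$ and $\operatorname{tr}Q=d$,
$$\sum_{j\le d}y_j=\sum_{k>d}y_k,\qquad\sum_{k>d}Q_{jk}^2\le y_j,\qquad\sum_{j\le d}Q_{jk}^2\le y_k. \tag{1.1}$$
Consequently, if $b$ is summable and $b_j\ge\mu\ge b_k$ for $j\le d<k$, then
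$$\sum_{j\le d}b_j-\operatorname{tr}(Q\operatorname{diag}b)=\sum_i|b_i-\mu|\,y_i. \tag{1.2}$$
This representation of the excess is also the starting point of [6].

We shall use a consequence of Lieb's concavity theorem, due to Tropp [9, Section 3]. If $H$ is a fixed symmetric matrix and $Z_i$ are independent, bounded, symmetric random matrices, then
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\mathbb E(e^{Z_i}-I)\Big). \tag{1.3}$$
For $\|x\|\le1$ and real $\theta$, convexity gives $e^{\theta x\otimes x}-I\preceq(e^\theta-1)x\otimes x$.

The next lemma follows Minsker's method [5].

**Lemma 1.** *Let $(p_i,q_i)_{i\le N}$ be independent copies of $(p,q)\in\mathbb R^n\times\ell_2$. Assume that $\|p\|,\|q\|\le1$ and that $N\mathbb E\,p\otimes p$ and $N\mathbb E\,q\otimes q$ have norm at most $v$. Let $s_1,\dots,s_n$ be the singular values of $\sum_i(p_iq_i^T-\mathbb Epq^T)$. If $\sqrt{2v}\le x\le v$, then*
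$$\mathbb E\sum_r(s_r-x)_+^2\le3nx^2e^{-x^2/(4v)}.$$

**Proof.** By monotone convergence we may assume that $q$ is finite dimensional. Let $Z_i$ be the symmetric dilation of the $i$-th summand and put $\Sigma=\sum\mathbb EZ_i^2$. Then $\|Z_i\|\le2$, $\|\Sigma\|\le v$ and $\operatorname{tr}\Sigma\le2nv\le nx^2$.

Take $\theta=x/(2v)\le1/2$ and $\psi(u)=e^u-1-u\ge0$. Since $\psi(u)\le u^2$ on $[-1,1]$, (1.3) gives
$$\mathbb E\operatorname{tr}\psi\Big(\theta\sum Z_i\Big)\le\operatorname{tr}(e^{\theta^2\Sigma}-I)\le\theta^2e^{\theta^2v}\operatorname{tr}\Sigma .$$
As $\theta x\ge1$, we have $(u-x)_+^2\le3\theta^{-2}e^{-\theta x}\psi(\theta u)$ for every real $u$. The claim follows. ∎

## 2 Results

We begin with the lower bounds. The testing arguments are variants of the methods of Assouad and Fano (see [10]), and the work lies in the choice of the vectors. The first family couples each head direction to tail directions along a transport plan.

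**Theorem 2.** *One has $N\mathcal M_N\gtrsim\mathcal R$.*

**Proof.** *The plan.* Starting at $0$, place consecutive half-open intervals of lengths $a_d/2,a_{d-1}/2,\dots,a_1/2$ on the line. Starting again at $0$, place intervals of lengths $a_{d+1}/2,\dots,a_n/2$, where $n$ will tend to infinity. Let $\pi_{jk}$ be the length of the intersection of the intervals of $j$ and $k$. Then
$$\pi_j:=\sum_k\pi_{jk}\le a_j/2,\qquad\sum_j\pi_{jk}\le a_k/2.$$
As $n\to\infty$, the mass $\pi(I_t\times J_t)$ increases to $\frac12\min\{a(I_t),a(J_t)\}$.

A non-empty intersection begins at the left endpoint of one of its two intervals. Hence a matrix supported on $\{\pi_{jk}>0\}$ is the sum of a matrix with at most one non-zero entry per row and one with at most one per column. Its operator norm is therefore at most its largest Euclidean row norm plus its largest Euclidean column norm.

*The vectors.* Set
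$$b_k=\Big(1-\frac1{2\sqrt m}\Big)a_k,\quad\alpha_j=a_j-m,\quad\beta_k=m-b_k,\quad\gamma_{jk}=\alpha_j+\beta_k,\quad\eta_j=\frac1{16\sqrt{a_j}}.$$
Note that $\beta_k\ge\sqrt m/2$. Given signs $\sigma=(\sigma_{jk})$, define $X_\sigma$ as follows.

- For each $j\le d$, with probability $(a_j+\pi_j)/N$ it is the unit vector
$$\frac{\sqrt{a_j}\,e_j+\sum_k\sqrt{\pi_{jk}}\,\xi_ke_k}{\sqrt{a_j+\pi_j}},$$
where the $\xi_k$ are independent signs with means $\eta_j\sigma_{jk}$.
- For each $k>d$, with probability $\big(b_k-\sum_j(1-\eta_j^2)\pi_{jk}\big)/N$ it is $e_k$.
- Otherwise it is $0$.

These probabilities are non-negative. They sum to at most $1$, because $\sum_j\eta_j^2\pi_{jk}\le a_k-b_k$.

Put $A_+=\operatorname{diag}(a_j)_{j\le d}$, $B=\operatorname{diag}(b_k)_{k>d}$ and $H_{jk}=\sigma_{jk}\sqrt{\pi_{jk}}/16$. A direct computation gives
$$A_\sigma:=N\mathbb E(X_\sigma\otimes X_\sigma)=\begin{pmatrix}A_+&H\\H^T&B+H^TA_+^{-1}H\end{pmatrix}.$$
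By interlacing, the $j$-th eigenvalue of $A_\sigma$ is at least $a_j$ for $j\le d$. The operator $A_\sigma-(0\oplus B)$ has rank $d$, so for $k>d$ the $k$-th eigenvalue is at most $b_k$. Thus $X_\sigma\in\mathcal X(\lambda,d)$.

Let $G_{jk}=H_{jk}/(2\gamma_{jk})$. Since $\gamma_{jk}^2\ge a_j/4\ge m/4$, all rows and columns of $G$ and of $A_+^{-1/2}H$ have squared norm at most $1/512$. Therefore
$$\|G\|\le\tfrac12,\qquad\|H^TA_+^{-1}H\|\le\tfrac1{128}\le\tfrac12\beta_k\quad(k>d). \tag{2.1}$$

*The best subspace.* The singular value decomposition of $G$ and (2.1) show that
$$Z=\begin{pmatrix}I-2GG^T&G\\G^T&2G^TG\end{pmatrix}$$
satisfies $0\preceq Z\preceq I$. The first $d$ eigenvalues of $A_\sigma$ are at least $m$ and the others are at most $m$. Hence the sum of the first $d$ is
$$dm+\operatorname{tr}(A_\sigma-m)_+\ge dm+\operatorname{tr}Z(A_\sigma-m)\ge\sum_{j\le d}a_j+\sum_{j,k}\frac{H_{jk}^2}{2\gamma_{jk}}. \tag{2.2}$$

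*The chosen subspace.* Let $Q$ be the projection selected by a rule. By (1.1), (1.2) and (2.1),
$$\operatorname{tr}(QA_\sigma)\le\sum_{j\le d}a_j-\frac12\sum_{j,k}\gamma_{jk}Q_{jk}^2+2\sum_{j,k}H_{jk}Q_{jk}.$$
Choose $\sigma$ uniformly at random, and let $\bar\sigma_{jk}$ be the conditional expectation of $\sigma_{jk}$ given the sample. Conditioning on the sample and maximizing over each $Q_{jk}$ yields
$$\mathbb E\operatorname{tr}(QA_\sigma)\le\sum_{j\le d}a_j+2\sum_{j,k}\frac{H_{jk}^2}{\gamma_{jk}}\,\mathbb E\bar\sigma_{jk}^2. \tag{2.3}$$

Reversing one sign $\sigma_{jk}$ changes the law of the sample by at most
$$(a_j+\pi_j)\,\eta_j\log\frac{1+\eta_j}{1-\eta_j}\le\frac6{256}$$
in relative entropy. By Pinsker's inequality, it changes the law by at most $1/8$ in total variation. Hence $\mathbb E\bar\sigma_{jk}^2\le\mathbb E|\bar\sigma_{jk}|\le1/8$.

Subtract (2.3) from (2.2) and use $\gamma_{jk}\le3\max\{a_j-m,\,m-a_k,\,\sqrt m\}$. This gives
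$$N\mathcal M_N\ge\frac1{1024}\sum_{j,k}\frac{\pi_{jk}}{\gamma_{jk}}\ge\frac1{3072}\int_{\sqrt m}^\infty\pi(I_t\times J_t)\frac{dt}{t^2}.$$
It remains to let $n\to\infty$. ∎

The second family takes values in $\{0,e_1,e_2,\dots\}$. A *star* consists of an index, called its center, and a finite set of indices on the opposite side of $d$, called its leaves.

**Lemma 2.** *Let $b$ be a non-negative sequence with $\sum b_i\le N$ such that $b_j\ge a_j$, $b_k\le a_k$ and $b_j-b_k\ge t$ whenever $j\le d<k$. Suppose that there are $r$ disjoint stars on which $b$ is positive, and that in each of them the center $o$ and the leaves $i$ satisfy*
$$\sum_ie^{-4D_i}\ge250,\qquad\text{where } D_i=(b_o-b_i)\log(b_o/b_i).$$
*Then $N\mathcal M_N\ge rt/4$.*

**Proof.** Independently in each star, choose a leaf $i$ with probability $\nu_i$ proportional to $e^{-4D_i}$, and exchange $b_i$ with $b_o$. Call the resulting sequence $\tilde b$. Let $X=e_i$ with probability $\tilde b_i/N$, and $X=0$ otherwise. Every such $X$ belongs to $\mathcal X(\lambda,d)$.

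Let $\chi$ be the indicator of the positions of the $d$ largest weights, and let $Q$ be the projection selected by a rule. Apply (1.2) with $\mu$ in the middle of the gap. It shows that $N$ times the excess is at least $\frac t2\sum_i|Q_{ii}-\chi_i|$.

In each star, guess the leaf for which the restriction of $\chi$ would be nearest in $\ell_1$ to the restriction of $(Q_{ii})$. Different leaves give indicators at distance $2$, so each wrong guess costs at least $t/2$.

Fix a star and condition on the choices in the others. Let $P_i$ be the law of the sample when leaf $i$ is chosen, and let $P_0$ be its law when this star is left unchanged. The relative entropy of $P_i$ with respect to $P_0$ is $D_i$, so
$$\mathbb E_{P_i}\Big(\log\frac{dP_i}{dP_0}\Big)_+\le D_i+1.$$
By Markov's inequality, the probability of a correct guess is at most
$$\sum_i\nu_i\Big(\frac14+e^{4D_i+4}P_0(\text{the guess is }i)\Big)\le\frac14+\frac{e^4}{250}<\frac12 .$$
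Summing over the stars completes the proof. ∎

**Theorem 3.** *For every $t>0$, one has $N\mathcal M_N\gtrsim t\min\{\kappa(t),V_{300}(t)\}$.*

**Proof.** We may assume that $\kappa=\kappa(t)\ge1$.

*Case 1: $t\le m/2$.* Put $z=t^2/m$ and $q=\lceil250e^{32z}\rceil$. Take $b_j=a_j$ and $b_k=\min\{a_k,m-t\}$. On $I_t\cup J_t$ these weights lie in $[m-t,m+t]$, so $D_i\le8z$ in any star contained in this set.

If $\max\{|I_t|,|J_t|\}\ge q\kappa$, we can form $\kappa$ disjoint stars with $q$ leaves each. Lemma 2 then gives $N\mathcal M_N\ge t\kappa/4$.

Otherwise, the inequality $\log(1+t/a_k)\ge t/(m+t)$ gives
$$V_{300}(t)\le2q\kappa e^{-150z}\lesssim\kappa e^{-z}.$$
Both $a(I_t)$ and $a(J_t)$ are at least $\kappa m/2$. Thus
$$\mathcal R\ge\frac{\kappa m}{2\max\{t,\sqrt m\}}\ge\frac{t\kappa e^{-z}}2,$$
and Theorem 2 applies.

*Case 2: $t>m/2$.* We treat the two parts of $V_{300}(t)$ separately. The first is at most $|I_t|e^{-100t}$. Assign the probabilities $\lambda_1,\dots,\lambda_d$ to $d$ distinct vectors drawn at random from $e_1,\dots,e_n$, and the remaining probability to $0$. If one of these vectors does not occur in the sample, any rule captures on average at most $d/(n-d)$ of its squared length. Letting $n\to\infty$, and using $\lambda_j\le1/2$ and $1\le a_j\le3t$ on $I_t$, we obtain
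$$N\mathcal M_N\ge\sum_{j\le d}a_j(1-\lambda_j)^N\ge\sum_{j\in I_t}a_je^{-2a_j}\ge3t|I_t|e^{-6t}.$$

It remains to show that $N\mathcal M_N\gtrsim t\min\{|I_t|,W\}$, where $W=\sum_{k\in J_t}(1+t/a_k)^{-300t}$. Put
$$\tau=\sum_{k>d}a_k,\qquad u_k=(1+t/a_k)^{-256t},\qquad W'=\sum_{k\in J_t}u_k.$$
Since $t\ge1/2$ and $t/a_k\ge1/2$, we have $W'\le\tau/t$ and $W\le e^{-t}W'$.

If $W'\le251|I_t|$, then
$$tW\lesssim te^{-t}\min\{|I_t|,\tau\}\lesssim\frac{\min\{|I_t|,\tau\}}{2t}\le\mathcal R.$$
The last inequality comes from integrating over $[2t,\infty)$ only. Theorem 2 applies again.

If $W'>251|I_t|$, take $b_j=a_j+t$ on $I_t$, $b_j=a_j$ on the rest of the head, and $b_k=a_k/4$ in the tail. The two sides are separated by at least $t$. Also $\sum b_i\le N$, because $t|I_t|\le\tau/251$. For a center in $I_t$ and a leaf $k$ with $a_k>0$,
$$4D_k\le16t\log(16t/a_k)\le256t\log(1+t/a_k),$$
that is, $e^{-4D_k}\ge u_k$. As $u_k\le1$, we can greedily give the elements of $I_t$ disjoint finite sets of leaves, each of total $u$-weight in $[250,251)$. Lemma 2 yields $N\mathcal M_N\ge t|I_t|/4$. ∎

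Since $R(300N)\le R(N)$, Theorems 2 and 3 prove the lower bound in Theorem 1.

### 2.1 Approximation by the Principal Subspace

We now show that these examples are the worst ones. Fix $X\in\mathcal X(\lambda,d)$ and put
$$A=N\Lambda,\qquad\hat A=N\hat\Lambda,\qquad T=\hat A-A.$$
Work in an eigenbasis of $A$, with eigenvalues $a_i'$. Any additional basis vectors from the kernel are treated as tail indices with $a'_k=a_k=0$. Let $g_i=|a_i'-m|$. By Definition 1, an index with $g_i\le t$ belongs to $I_t\cup J_t$.

The main step is to control the two diagonal blocks of $T$ without the logarithm of a global dimension. We slice them according to the size of $g_i$. For a related use of slicing, see [3]. Fix $\varepsilon=1/500$.

**Lemma 3.** *For every sufficiently small absolute constant $c>0$ and every $\rho\ge8\varepsilon^{-2}\sqrt m$, there is a random variable $\Xi\ge0$ such that*
$$\mathbb E\,\Xi\lesssim U:=\sup_{t\ge\rho}tV_c(t)$$
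*and, simultaneously for all finite rank operators $0\preceq Y\preceq I$ supported on the head or on the tail,*
$$\pm\operatorname{tr}(TY)\le40\varepsilon\sum_i(g_i+\rho)Y_{ii}+\Xi.$$
*The sign is $-$ for the head and $+$ for the tail.*

**Proof.** We treat each side separately and add the two resulting variables. Put $M=m+\rho$ and $\Gamma=\sum_i(g_i+\rho)Y_{ii}$. The assumption on $\rho$ gives $\varepsilon^2\rho^2\ge4M$.

Fix an integer $r_0$ with $2^{r_0-2}\varepsilon\ge1$, let $\delta=\exp(-2^{r_0})$, and assume that $c\le\delta\varepsilon^2/64$. Define the set $F$ of *far* indices by $a_j'>2M$ on the head, and by $a'_k<\delta M$ on the tail.

Every other index satisfies $a'_i\le2M$ and $g_i+\rho\le3M$. Divide these indices into the blocks
$$B_l=\{i\notin F:t_l\le g_i+\rho<2t_l\},\qquad t_l=2^l\rho\le3M,\quad l\ge0.$$
Let $P_l$ and $P_F$ be the coordinate projections onto $B_l$ and $F$. Let $Q_l$ be the projection onto $F\cup\bigcup_{l'>l}B_{l'}$. Let $D$ be the positive diagonal operator with $D_{ii}^2=2M/a'_i$ on the far head indices and $D_{ii}=1$ elsewhere. With $C_l=P_lT(P_l/2+Q_l)D$, symmetry gives
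$$\operatorname{tr}(TY)=\operatorname{tr}(P_FTP_FY)+2\sum_l\operatorname{tr}(C_lD^{-1}Y). \tag{2.4}$$

*The blocks $C_l$.* Put $x_l=\varepsilon t_l$. Truncating the singular values at $x_l$, write $C_l=C_l'+C_l''$ with $\|C'_l\|\le x_l$. Set $h_l=\|(P_l+Q_l)D^{-1}Y^{1/2}\|_{HS}$. By the Cauchy–Schwarz inequality,
$$2|\operatorname{tr}(C_lD^{-1}Y)|\le2h_l\|Y^{1/2}C_l\|_{HS}\le2h_l\big(x_lh_l+\|C_l''\|_{HS}\big)\le3x_lh_l^2+\frac{\|C''_l\|_{HS}^2}{x_l}.$$
In $\sum_lt_lh_l^2$, the coefficient of $Y_{ii}$ is at most

- $2(g_i+\rho)$ outside $F$;
- $3a_i'\le6g_i$ on the far head;
- $6M\le12(g_i+\rho)$ on the far tail.

Hence $3\sum_lx_lh_l^2\le36\varepsilon\Gamma$.

Apply Lemma 1 with $p=P_lX$, $q=(P_l/2+Q_l)DX$ and $v=2M$. It gives
$$\mathbb E\|C_l''\|_{HS}^2/x_l\le3x_l|B_l|e^{-x_l^2/(8M)}.$$
Each index of $B_l$ contributes at least $e^{-4ct_l^2/(\delta M)}\ge e^{-x_l^2/(16M)}$ to $V_c(2t_l)$. Moreover, $x_l^2/(16M)\ge4^{l-1}$. The sum of these expectations over $l$ is therefore $\lesssim U$.

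*The far head.* Let $A_F$ and $\hat A_F$ denote the compressions to $F$. Since $a'_j\le2g_j$ on $F$,
$$-\operatorname{tr}(P_FTP_FY)\le2\varepsilon\Gamma+\operatorname{tr}\big((1-\varepsilon)A_F-\hat A_F\big)_+.$$
Use $u_+\le e^{\varepsilon u}/\varepsilon$, then (1.3), and then $\varepsilon(1-\varepsilon)+e^{-\varepsilon}-1\le-\varepsilon^2/2$. The last trace has expectation at most
$$\varepsilon^{-1}\sum_{j\in F}e^{-\varepsilon^2a'_j/2}.$$
For $t=4M,8M,\dots$, the indices with $t/2<a'_j\le t$ contribute at most $|I_t|e^{-\varepsilon^2t/4}\le V_c(t)\le U/t$ to the sum. The total is $\lesssim U$.

*The far tail.* Almost surely $X$ has no component in the kernel of $A$. Divide the remaining far indices into the finite sets
$$F_r=\{k>d:2^r<\log(M/a_k')\le2^{r+1}\},\qquad r\ge r_0.$$
For $\|x\|\le1$, let $x^{(r)}$ be the component of $x$ on $F_r$, and put $\omega_r(x)=\|x^{(r)}\|^2+2^{-r}$. Since $\sum_r\omega_r(x)\le2$, the Cauchy–Schwarz inequality gives
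$$\hat A_F\preceq2\bigoplus_r\hat B_r,\qquad\hat B_r=\sum_{i=1}^N\frac{X_i^{(r)}\otimes X_i^{(r)}}{\omega_r(X_i)}.$$
As $g_k+\rho\ge M/2$ on $F$, it follows that
$$\operatorname{tr}(P_FTP_FY)\le4\varepsilon\Gamma+2\sum_r\operatorname{tr}(\hat B_r-\varepsilon M)_+.$$

The summands of $\hat B_r$ have norm at most $1$, and $\|\mathbb E\hat B_r\|\le2^rMe^{-2^r}$. Apply (1.3) with $\theta=2^{r-1}\ge2/\varepsilon$ to get
$$\mathbb E\operatorname{tr}(\hat B_r-\varepsilon M)_+\le|F_r|e^{M-\theta\varepsilon M}\le\sum_{k\in F_r}(a'_k/M)^{\varepsilon M/8}\le\sum_{k\in F_r}(1+M/a_k)^{-cM}.$$
The last step uses $1+M/a_k\le(M/a_k')^2$. The sum over $r$ is at most $V_c(M)\le U$.

Substituting these estimates in (2.4) proves the lemma. ∎

**Proof of the upper bound in Theorem 1.** Let $P$ and $Q$ be the projections onto $W_d$ and $E_d$. Define $y_i$ as in (1.1), and set $y=\sum_{j\le d}y_j$. By (1.2),
$$\Delta:=N\operatorname{Exc}(E_d)=\sum_ig_iy_i.$$
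Since $Q$ maximizes $\operatorname{tr}(\hat AQ)$ among the projections of rank $d$,
$$\Delta\le\operatorname{tr}T(Q-P)=-\operatorname{tr}(TY_+)+\operatorname{tr}(TY_-)+2\sum_{j\le d<k}T_{jk}Q_{jk}, \tag{2.5}$$
where $Y_+=P(I-Q)P$ and $Y_-=(I-P)Q(I-P)$.

Let $\rho$ be as in Lemma 3. The first two terms on the right of (2.5) sum to at most $40\varepsilon(\Delta+2\rho y)+2\Xi$. By (1.1), the third is at most
$$\varepsilon(\Delta+\rho y)+\frac\Theta\varepsilon,\qquad\text{where }\Theta=\sum_{j\le d<k}\frac{T_{jk}^2}{a'_j-a'_k+\sqrt m}.$$

To bound $\mathbb E\Theta$, put
$$\pi_{jk}=\frac{a_j}{a_j'}\,N\,\mathbb E\langle X,e_j\rangle^2\langle X,e_k\rangle^2 .$$
Because $\|X\|\le1$, the row sums of $\pi$ are at most $a_j$ and its column sums are at most $a_k$. Also,
$$\frac{a_j'-a_k'+\sqrt m}{a'_j}\ge\frac{a_j-a_k+\sqrt m}{2a_j}.$$
If $a_k\ge\sqrt m$, this follows from monotonicity in $a'_j$ and $a'_k$. Otherwise the left side is at least $1$ and the right side is at most $1$. Therefore
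$$\mathbb E\Theta\le2\sum_{j,k}\frac{\pi_{jk}}{a_j-a_k+\sqrt m}\le2\int_{\sqrt m}^\infty\pi(I_t\times J_t)\frac{dt}{t^2}\le2\mathcal R.$$

Next, $y$ can be computed on either side of $d$. Separating the indices with $g_i\le\rho/2$ gives $\rho y\le\rho\kappa(\rho/2)+2\Delta$. The total coefficient of $\Delta$ in our bound for the right side of (2.5) is thus at most $203\varepsilon<1/2$, and
$$\mathbb E\Delta\lesssim\mathcal R+\rho\kappa(\rho/2)+\sup_{t\ge\rho}tV_c(t). \tag{2.6}$$

It remains to choose $\rho$. Take $c$ so small that $\rho_0=\sqrt{m/c}$ is admissible in Lemma 3. Write $\mathcal S=NS(cN)$, which we may assume to be finite. Let $\rho$ be the first of $\rho_0,2\rho_0,4\rho_0,\dots$ for which $\rho\kappa(\rho)>\mathcal S$. It exists because $\kappa(t)\ge1$ for $t\ge m$.

For $t\ge\rho$ we have $t\kappa(t)>\mathcal S$, so the definition of $\mathcal S$ forces $tV_c(t)\le\mathcal S$. If $\rho>\rho_0$, minimality gives $\rho\kappa(\rho/2)\le2\mathcal S$. If $\rho=\rho_0$, then $V_c(\rho)\ge|I_\rho|/e$, and so $\rho\kappa(\rho)\le e\mathcal S$. In both cases (2.6) gives
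$$\mathbb E\operatorname{Exc}(E_d)\lesssim R(N)+S(cN)\le\Phi(cN).\qquad∎$$

**Proof of Corollary 1.** We return to the original scale, and allow constants to depend on $s$. Write $N'=N/C$, $\tau_d=\sum_{k>d}\lambda_k$ and $f(t)=\min\{\lambda(I_t),\lambda(J_t)\}$.

Each summand in the definition of $S(N')$ is at most $e^{-N't^2/(\lambda_d+t)}$. If $t\ge\lambda_d/2$ and $N't\ge2$, their sum is also at most $(\tau_d/t)(3/2)^{-N't/2}$.

In the first case, $J_t$ is empty for $t<\lambda_d-\lambda_{d+1}\asymp\lambda_d/d$. Above this threshold, $f(t)\asymp d\min\{t,\lambda_d\}$. Integration shows that both $R(N)$ and $R(N')$ have the stated order.

For $t\le\lambda_d/2$ with $J_t$ non-empty, we have $|I_t|+|J_t|\lesssim dt/\lambda_d$. The expression defining $S(N')$ is then $\lesssim(dt^2/\lambda_d)e^{-N't^2/(2\lambda_d)}$. For larger $t$ it is $\lesssim dte^{-c'N't}$ for some $c'>0$, because $|I_t|\le d$ and $\tau_d\lesssim d\lambda_d$. Hence $S(N')\lesssim d/N$, and Theorems 1 and 2 give the claim.

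In the second case, $f(t)\asymp\lambda_d$ above the threshold $\lambda_d-\lambda_{d+1}\asymp\lambda_d$. Thus $R(N)\asymp R(N')\asymp1/N$. Above the threshold we also have $|I_t|\lesssim t/\lambda_d\le Nt$ and $\tau_d\lesssim\lambda_d$, while $|J_t|\lesssim1$ for $t\le\lambda_d/2$. The same estimates give $S(N')\lesssim1/N$.

In the third case, put $L=\log(en/d)$. Here $R(N')=d/\sqrt{nN'}$, and
$$S(N')\le\sup_{t>0}t\min\big\{d,\,ne^{-N't^2/(1/n+t)}\big\}\lesssim d\Big(\sqrt{\frac L{nN}}+\frac LN\Big).$$
The assumption $N\ge nL$ absorbs the last term. For the lower bound, take $t=\sqrt{L/(300nN)}$ in $S(300N)$. ∎

### 2.2 Some Remarks

The vectors of Theorem 2 have almost the prescribed spectrum. Indeed,
$$A_\sigma=L^T(A_+\oplus B)L,\qquad L=\begin{pmatrix}I&A_+^{-1}H\\0&I\end{pmatrix},\qquad\|L-I\|\le\frac1{8\sqrt m}.$$
By the min-max principle, $|\lambda_i(X_\sigma)-\lambda_i|\le\frac34(N\lambda_d)^{-1/2}\lambda_i$ for every $i$. The first two lower bounds of Corollary 1 are therefore attained by kernels whose entire spectrum has the stated decay.

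The condition $N\lambda_d\ge1$ can be relaxed. If it fails, let $\bar\lambda$ be obtained by replacing $\lambda_j$ with $\max\{\lambda_j,1/N\}$ for $j\le d$. Provided that $\sum\bar\lambda_i\le1$ and $\bar\lambda_1\le1/2$, Theorem 1 holds for $\mathcal X(\lambda,d)$ with $\Phi$ computed from $\bar\lambda$. The lower bound follows from $\mathcal X(\bar\lambda,d)\subset\mathcal X(\lambda,d)$.

For the upper bound, repeat the proof with $m=1$ and $g_j=(a'_j-1)_+$, and replace $a'_j$ by $\max\{a_j',1\}$ in the treatment of $\Theta$. Now $\Delta\le\sum g_iy_i\le\Delta+d_0$, where $d_0$ is the number of modified eigenvalues. This adds $O(d_0)$ to (2.6), and taking $t=\rho_0$ shows that $d_0\le e\mathcal S$.

Finally, Theorem 1 concerns bounded vectors and the mean square distance. All our examples satisfy the $\psi_\alpha$ assumption on the norm made in [4], for every $\alpha\ge1$, so the lower bounds apply in that setting too. We have not determined the additional loss caused by an unbounded norm.
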